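# Gram Matrices with Different Variance Profiles and the Same Eigenvalue Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how far the joint eigenvalue distribution of $W=HH^\dagger$ determines the positive variances of the independent, centered complex Gaussian entries of $H$. For $2\times2$ matrices it determines them up to permutations and transposition. From size $2\times3$ on there is a further symmetry: a square submatrix of the profile may be transposed on its own if every other row and column is constant along it. This produces $n!/2$ essentially different $n\times n$ profiles with one eigenvalue distribution. Our main result is a converse for square profiles in which each diagonal variance occurs only once, the other variances being arbitrary. For such a profile, these local transpositions and permutations generate all profiles with the same eigenvalue distribution. The hypothesis cannot be dropped, as we show by an example in every size $n\ge6$. We also prove that profiles of any size with distinct entries are determined up to permutations and transposition.

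**Index Terms**—Random matrix theory, variance profile, identifiability, principal minors, MIMO channels.

## I. Introduction

Let $W=HH^\dagger$, where $H$ is $m\times n$ with independent entries

$$H_{ij}\sim\mathcal{CN}(0,\phi_{ij}),\qquad \phi_{ij}>0. \tag{1}$$

This paper asks which variance profiles $\Phi=(\phi_{ij})$ give $W$ the same joint eigenvalue distribution.

Auguin, Morales-Jimenez and McKay [1] computed that distribution for $m=n=2$, and noted in their Remark 1 that $\Phi$ and $\Phi^T$ give the same answer. Permuting rows or columns is equally harmless. Further coincidences are visible in special models. For triangular matrices, and for the Young-diagram patterns that reduce to them, the exact densities of [2]–[4] are symmetric in the parameters of the diagonal. A combinatorial counterpart is the use of partial transpositions in the rook equivalence of Ferrers boards [5]. The inverse question has been studied in the large-dimensional limit, for Young-diagram shapes in [6] and for compound Wishart and signal-plus-noise models in [7]. We know of no earlier converse for the model (1) at finite size.

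In communications, (1) describes a distributed antenna system, and $\Phi$ records the path losses. The distribution of the mutual information and the outage bound of [1] depend on $\Phi$ only through the eigenvalue distribution. Profiles that share this distribution therefore mark the limit of any analysis based on it.

We identify a local symmetry of the eigenvalue distribution. We then prove that it accounts for every coincidence when the profile is square and each diagonal value occurs only once. The key step, which needs no formula for the density, shows that the eigenvalue distribution determines that of the submatrix obtained by deleting the row and column of any non-repeated variance. This reduces the problem to the classification of matrices with equal principal minors, due to Loewy [8] and to Chatterjee, Ghosh, Gurjar and Raj [9]. We also give two rigidity criteria that apply to rectangular profiles, and two examples that limit how far the converse can be strengthened. We do not classify all profiles.

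## II. Main results

A *profile* is a matrix with positive entries. Two profiles of the same size are *equivalent*, written $\Phi\sim\Phi'$, if they give the same joint eigenvalue distribution. They are *trivially equivalent* if they differ by permutations of rows and columns and, in the square case, possibly a transposition. An entry is *simple* if its value occurs nowhere else in the profile. A *line* is a row or a column.

A *cluster* is a submatrix $I\times J$ with $|I|=|J|\ge2$ such that every row outside $I$ is constant on $J$ and every column outside $J$ is constant on $I$. With the cluster placed first, a *cluster transposition* is the operation

$$\begin{pmatrix}A&\mathbf 1b^T\\ c\mathbf 1^T&D\end{pmatrix}\longmapsto\begin{pmatrix}A^T&\mathbf 1b^T\\ c\mathbf 1^T&D\end{pmatrix},$$

where $\mathbf 1$ is the all-ones vector. Up to permutations, the result does not depend on how $I$ and $J$ are ordered. Ordinary transposition is the case where the cluster is the whole profile.

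**Theorem 1.** *A cluster transposition turns any profile into an equivalent one.*

*Proof.* See Appendix A. ∎

The smallest nontrivial example is

$$\begin{pmatrix}a&b&x\\c&d&x\end{pmatrix}\sim\begin{pmatrix}a&c&x\\b&d&x\end{pmatrix}. \tag{2}$$

**Corollary 1.** *Let $\Phi$ be $n\times n$, $n\ge2$, with entries $a$ above the diagonal, $b$ below it, and $d_1,\dots,d_n$ on it. All $n!$ orderings of the $d_i$ give equivalent profiles. If $a,b,d_1,\dots,d_n$ are distinct, these profiles form $n!/2$ classes under trivial equivalence.*

*Proof.* The submatrix $\{i,i+1\}^2$ is a cluster. Transposing it, and then swapping its two rows and its two columns, exchanges $d_i$ and $d_{i+1}$ and changes nothing else. When the values are distinct, the number of $a$'s in the row of $d_i$ determines its position. Hence a trivial equivalence preserves or reverses the ordering. ∎

Our main result is the converse of Theorem 1. For a square profile, write

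$$\widehat\Phi=\begin{pmatrix}0&\mathbf 1^T\\ \mathbf 1&\Phi\end{pmatrix}.$$

**Theorem 2.** *Let $\Phi$ be an $n\times n$ profile, $n\ge2$, whose diagonal entries are all simple. For any $n\times n$ profile $\Phi'$, the following are equivalent.*

*(a) $\Phi\sim\Phi'$.*

*(b) The rows and columns of $\Phi'$ can be permuted so that $\widehat\Phi$ and $\widehat{\Phi'}$ have equal corresponding principal minors.*

*(c) $\Phi'$ is obtained from $\Phi$ by finitely many cluster transpositions and permutations of rows and columns.*

*Proof.* See Appendices B and C. In outline, we tilt the law by $e^{-t\operatorname{tr}W}$ and continue the moments in $t$ to the pole created by a simple entry. This deletes the row and column of that entry. Repeating the step gives the eigenvalue distribution of every principal submatrix, and hence the principal minors of $\widehat\Phi$. Statement (c) then follows from [9]. ∎

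**Remark 1 (Scope of Theorem 2).** The off-diagonal entries may repeat in any pattern. After a permutation, the theorem applies whenever $n$ simple entries lie in distinct rows and columns. If such a profile has no cluster other than itself, all its equivalences are trivial. For rational entries, (b) and the algorithm of [9] decide equivalence in polynomial time.

### A. Profiles determined by the eigenvalue distribution

**Theorem 3.** *Let $\Phi$ and $\Phi'$ be $m\times n$ profiles.*

*(i) Suppose the entries of $\Phi$ are distinct. If $(\operatorname{tr}W,\operatorname{tr}W^2)$ has the same joint distribution under $\Phi$ and $\Phi'$, then the profiles are trivially equivalent.*

*(ii) Suppose one simple entry can be selected in each column of $\Phi$ so that every row contains at least two selected entries. If $\Phi\sim\Phi'$, then the profiles differ only by permutations of rows and columns.*

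*Proof.* See Appendix D. ∎

By (2), a single repeated value can make (i) fail.

**Remark 2 (The $2\times2$ case).** Here all equivalences are trivial, with no hypothesis on the entries. The law of $\operatorname{tr}W$ determines the four entries as a multiset (Appendix B). The value $\mathbb E\det W=\phi_{11}\phi_{22}+\phi_{12}\phi_{21}$ then determines how they pair into diagonals, because $(ab+cd)-(ac+bd)=(a-d)(b-c)$. So [1, Remark 1] is complete in the size treated there.

### B. Limits of the classification

One might hope that (a) and (c) are equivalent for all profiles. They are not.

**Theorem 4.** *For every $n\ge6$ there are equivalent $n\times n$ profiles that are not related by any sequence of cluster transpositions and permutations. In these profiles every line contains a simple entry, and some $n-2$ simple entries lie in distinct rows and columns. For $n=6$, such a pair is*

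$$\Phi=\begin{pmatrix}3&4&1&2&2&2\\1&1&1&5&2&2\\1&1&1&6&2&2\\2&2&7&1&1&1\\2&2&8&1&1&1\\2&2&2&1&9&10\end{pmatrix},\qquad
\Phi'=\begin{pmatrix}3&1&1&2&2&2\\4&1&1&2&2&2\\1&1&1&5&6&2\\2&7&8&1&1&1\\2&2&2&1&1&9\\2&2&2&1&1&10\end{pmatrix}. \tag{3}$$

*Proof.* See Appendix E. ∎

Thus the $n$ simple diagonal entries in Theorem 2 cannot be reduced to $n-2$. We leave the case $n-1$ open. Even within the scope of Theorem 2, moments of bounded degree cannot decide equivalence.

**Theorem 5.** *For every $n\ge4$ there are two inequivalent $n\times n$ profiles with simple diagonal entries under which every symmetric polynomial of degree at most $n-2$ in the eigenvalues has the same expectation.*

*Proof.* See Appendix F. ∎

## III. Consequences for systems with distributed antennas

Consider $n$ single-antenna users and $n$ receive antennas. As in [1, Sec. III], let $\phi_{ij}=D_{ij}^{-\nu}$, where $D_{ij}$ is the distance from user $j$ to antenna $i$ and $\nu>0$ is known.

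If the distances are distinct, Theorem 3 recovers them from the eigenvalue distribution, up to relabeling and exchanging users with antennas. A cluster is a group of users and antennas such that each outside antenna is equidistant from its users, and each outside user is equidistant from its antennas. Theorem 1 says that transposing the path losses inside this group alone does not change the eigenvalue distribution of the whole network.

The service received by individual users can change greatly. With a zero-forcing receiver and transmit signal-to-noise ratio $\rho$, user $j$ has

$$\mathrm{SNR}_j=\frac{\rho}{[(H^\dagger H)^{-1}]_{jj}}\ \ge\ \rho\lambda_{\min}(W).$$

This inequality is the basis of the outage bound in [1]. For $1\le k\le n$, let $\Phi^{(k)}$ have entry $\delta$ below the diagonal and at $(k,k)$, and entry $1$ elsewhere.

**Corollary 2.** *For each $\delta>0$, the profiles $\Phi^{(1)},\dots,\Phi^{(n)}$ are equivalent. Under $\Phi^{(k)}$, as $\delta\to0$ with $\rho$ fixed, $\mathrm{SNR}_j$ tends to zero in probability for $j\le k$, and is bounded away from zero in probability for $j>k$.*

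*Proof.* Equivalence follows from Corollary 1. Write $H=H_0+\sqrt\delta\,E$, where $H_0$ is standard Gaussian on the cells of variance $1$ and $E$ is standard Gaussian on the other cells. Almost surely $H_0$ has rank $n-1$, and back substitution shows that its kernel vector is nonzero exactly in the coordinates $j\le k$. So row $j$ of $\operatorname{adj}H_0$ is nonzero exactly for $j\le k$.

Also $\det H=\gamma\sqrt\delta+O(\delta)$, where $\gamma$ is linear in $E$. The coefficient of $E_{kk}$ in $\gamma$ is nonzero, so $\gamma\ne0$ almost surely. The claim now follows from

$$\mathrm{SNR}_j=\frac{\rho\,|\det H|^2}{\|\text{row }j\text{ of }\operatorname{adj}H\|^2},\qquad \operatorname{adj}H=\operatorname{adj}H_0+O(\sqrt\delta).\qquad∎$$

In this limit, one eigenvalue distribution is compatible with losing one user, all users, or any number in between.

## Appendix

### A. Proof of Theorem 1

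We use the unitary invariance behind the Householder reduction of Gaussian matrices (see, e.g., [4, Prop. 2.1]). For a nonnegative matrix $A$, let $H_A$ have independent $\mathcal{CN}(0,A_{ij})$ entries.

**Lemma 1.** *Partition the rows into classes, and likewise the columns. Let $A,A',B$ be nonnegative, with $B$ constant on each product of a row class and a column class. Suppose $H_A$ and $H_{A'}$ can be coupled so that, almost surely, $H_{A'}=UH_AV$ for some unitary $U,V$ that are block diagonal for these partitions. Then $H_{A+B}$ and $H_{A'+B}$ have the same singular value distribution.*

*Proof.* For fixed block-diagonal unitary $U,V$, the matrix $U^\dagger H_BV^\dagger$ has the law of $H_B$. Hence, for fixed $X$, the singular values of $UXV+H_B$ and of $X+H_B$ have the same law. Take $H_B$ independent of the coupled pair, and condition on that pair. ∎

For Theorem 1, take as classes $I$, $J$ and the remaining singletons. Let $B$ equal the profile off the cluster and zero on it. Let $A$ and $A'$ carry the cluster and its transpose, and couple $H_A,H_{A'}$ by transposing the submatrix on $I\times J$. A square matrix and its transpose have the same singular values, so their singular value decompositions supply $U$ and $V$. ∎

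### B. Deleting a simple entry

Let $e_k$ be the $k$th elementary symmetric function of the eigenvalues of $W$, with $e_0=1$. By the Cauchy–Binet formula,

$$e_k=\sum_{|I|=|J|=k}|\det H_{IJ}|^2. \tag{4}$$

For a polynomial $f$ in the $e_k$, put $Q_f(\Phi)=\mathbb Ef$. This is a polynomial in the entries of $\Phi$, so it can also be evaluated at negative entries. The eigenvalues are bounded by $e_1=\operatorname{tr}W$, which has an exponential moment. Hence the numbers $Q_f(\Phi)$ determine the eigenvalue distribution.

For $t\ge0$ we have

$$\mathbb Ee^{-te_1}=\prod_{i,j}(1+t\phi_{ij})^{-1}.$$

So the law of $e_1$ determines the multiset of entries of $\Phi$. Let $\Phi_t$ have entries $(\phi_{ij}^{-1}+t)^{-1}$. Multiplying the Gaussian density by $e^{-te_1}$ gives

$$Q_f(\Phi_t)=\frac{\mathbb E[fe^{-te_1}]}{\mathbb E[e^{-te_1}]}. \tag{5}$$

The left side is a rational function of $t$, and by (5) it is determined by the eigenvalue distribution. Differentiating (5) gives the identity of rational functions

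$$\frac{d}{dt}Q_f(\Phi_t)=Q_f(\Phi_t)\,Q_{e_1}(\Phi_t)-Q_{fe_1}(\Phi_t). \tag{6}$$

Write $\Phi^{ij}$ for $\Phi$ with row $i$ and column $j$ deleted.

**Lemma 2.** *Let $m,n\ge2$ and $\Phi\sim\Phi'$. Suppose $\phi_{ij}$ is simple, and let $(k,l)$ be the unique cell of $\Phi'$ with the same value. Then $\Phi^{ij}\sim(\Phi')^{kl}$.*

*Proof.* Take $f=e_{k_1}\cdots e_{k_r}$ with $1\le k_s\le m-1$, and put $f^+=e_{k_1+1}\cdots e_{k_r+1}$. Let $h=H_{ij}$. By (4), $e_{k+1}$ has degree at most one in each of $h$ and $\bar h$. Its coefficient of $|h|^2$ is $e_k$ for the matrix with row $i$ and column $j$ deleted. Since $\mathbb E|h|^{2r}=r!\,\phi_{ij}^r$, the polynomial $Q_{f^+}(\Phi)$ has degree at most $r$ in $\phi_{ij}$, and its coefficient of $\phi_{ij}^r$ is $r!\,Q_f(\Phi^{ij})$.

Let $t_0=-1/\phi_{ij}$. Because $\phi_{ij}$ is simple, only the $(i,j)$ entry of $\Phi_t$ has a pole at $t_0$. Therefore

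$$\lim_{t\to t_0}(t-t_0)^r\,Q_{f^+}(\Phi_t)=r!\,Q_f\big((\Phi^{ij})_{t_0}\big). \tag{7}$$

The same holds for $\Phi'$ at $(k,l)$, and the left sides agree by (5).

Thus, for every $f$, the rational functions $Q_f((\Phi^{ij})_t)$ and $Q_f(((\Phi')^{kl})_t)$ are regular and equal at $t_0$. Applying (6) repeatedly to the two submatrices shows that all their derivatives agree at $t_0$. The functions are therefore identical. Setting $t=0$ proves the lemma. ∎

### C. Proof of Theorem 2

Theorem 1 gives (c)⇒(a).

*Proof of (a)⇒(b).* Each value $\phi_{ii}$ occurs exactly once in $\Phi'$. Deleting the row and column of one of these values leaves all the others in $\Phi$. By Lemma 2 the same is true in $\Phi'$, so no two of them share a line there. Permute $\Phi'$ so that $\phi'_{ii}=\phi_{ii}$ for all $i$. Simple entries stay simple under deletion, so repeated use of Lemma 2 gives

$$\Phi[S]\sim\Phi'[S]\qquad\text{for every nonempty }S\subseteq\{1,\dots,n\},$$

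where $\Phi[S]$ is the principal submatrix on $S$.

Give the border of $\widehat\Phi$ the index $0$. We have $\mathbb E|\det H_{IJ}|^2=\operatorname{per}\Phi_{IJ}$, where $\operatorname{per}$ is the permanent. So (4), and expansion along the border, give

$$Q_{e_{|S|}}(\Phi[S])=\operatorname{per}\widehat\Phi[S],\qquad Q_{e_{|S|-1}}(\Phi[S])=\operatorname{per}\widehat\Phi[S\cup\{0\}].$$

Hence $\widehat\Phi$ and $\widehat{\Phi'}$ have equal principal permanents.

For an index set $T$, define the *cycle sum* $c(T)=\sum_\sigma\prod_{i\in T}\widehat\Phi_{i\sigma(i)}$, where $\sigma$ runs over the permutations of $T$ with a single cycle. Summing over set partitions $\pi$ of $T$,

$$\operatorname{per}\widehat\Phi[T]=\sum_\pi\prod_{B\in\pi}c(B),\qquad \det\widehat\Phi[T]=\sum_\pi\prod_{B\in\pi}(-1)^{|B|-1}c(B). \tag{8}$$

By induction on $|T|$, the first formula shows that the two matrices have equal cycle sums. The second then gives (b).

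*Proof of (b)⇒(c).* Consider real square matrices with nonzero off-diagonal entries. A *cut* is a partition $(X,Y)$ of the indices, with $|X|,|Y|\ge2$, for which both off-diagonal blocks have rank one. The associated *cut-transpose* is

$$\begin{pmatrix}M&pq^T\\uv^T&K\end{pmatrix}\longmapsto\begin{pmatrix}M&pu^T\\qv^T&K^T\end{pmatrix}. \tag{9}$$

We use the main theorem of [9], which is proved there for all irreducible matrices. The case without cuts is due to Loewy [8].

> *If two such matrices have equal corresponding principal minors, then one can be turned into the other by finitely many cut-transposes, transpositions and diagonal similarities $A\mapsto DAD^{-1}$.*

Rescaling the factors $p,q,u,v$ changes the output of (9) by a diagonal similarity. Conjugating the input by $\operatorname{diag}(D_1,D_2)$ conjugates the output by $\operatorname{diag}(D_1,D_2^{-1})$. So cut-transposes, like transposition, act on diagonal similarity classes. Exchanging $X$ and $Y$ transposes the output.

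We may therefore assume that each cut-transpose is applied to a bordered profile, with $0\in X$. The block $X\times Y$ contains a row of ones, and the block $Y\times X$ contains a column of ones. So we may take $q=u=\mathbf 1$. Then $Y\times Y$ is a cluster, and (9) is exactly its transposition. In particular the output is again a bordered profile.

It follows that $\widehat{\Phi'}$ is diagonally similar to $\widehat\Psi$ for some $\Psi$ obtained from $\Phi$ by cluster transpositions. Comparing row $0$ shows that the diagonal matrix is scalar. Hence $\Phi'=\Psi$. ∎

### D. Proof of Theorem 3

If $\min(m,n)=1$, the multiset of entries determines the profile up to permutation. Assume $m,n\ge2$.

*Proof of (i).* The pair $(e_1,e_2)$ has the same law under both profiles, so they have the same entries. For $f=e_1^r$ we have $f^+=e_2^r$, and by (5) the left side of (7) depends only on that law. For any real matrix $A$, as formal power series,

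$$\sum_{r\ge0}Q_{e_1^r}(A)\frac{z^r}{r!}=\prod_{k,l}(1-zA_{kl})^{-1}.$$

So (7) determines the entries of $(\Phi^{ij})_{t_0}$, and hence those of $\Phi^{ij}$.

Two values therefore share a line in $\Phi$ exactly when they share a line in $\Phi'$. The lines are the maximal sets of cells in which every two share a line. Two distinct lines are disjoint exactly when both are rows or both are columns. So the bijection between cells with equal values maps rows to rows and columns to columns, or exchanges the two families. This is a trivial equivalence. ∎

For (ii) we need one more invariant. In a profile with two rows, let $x$ be a simple entry, and call the other entry of its column its *partner*. For a value $v\ne x$, define $\mu(x,v)$ as follows.

- If the partner is not $v$, it is the number of columns equal to $(v,v)^T$.
- If the partner is $v$, it is the number of other columns that have $v$ in the partner's row.

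**Lemma 3.** *Equivalent profiles with two rows have the same numbers $\mu(x,v)$.*

*Proof.* Let $(a_l,b_l)$, $1\le l\le N$, be the reciprocals of the entries of column $l$. For $s,t>0$ put

$$P_l=(s+a_l)(t+b_l),\qquad \tilde P_l=(t+a_l)(s+b_l).$$

Let $S=U\operatorname{diag}(s,t)U^\dagger$, with $U$ Haar unitary and independent of $W$. Then $\theta=|U_{11}|^2$ is uniform on $[0,1]$, and

$$\det\big(S+\operatorname{diag}(a_l,b_l)\big)=\theta P_l+(1-\theta)\tilde P_l.$$

Integrating over the columns of $H$ gives

$$\frac{\mathbb Ee^{-\operatorname{tr}SW}}{\prod_la_lb_l}=\int_0^1\frac{d\theta}{\prod_l\big(\theta P_l+(1-\theta)\tilde P_l\big)}. \tag{10}$$

The left side is the same for equivalent profiles.

Expand the integrand in partial fractions over $\mathbb R(s,t)$. Distinct nonconstant columns give distinct poles. With $\ell(y)=\log\frac{s+y}{t+y}$, the integral is a rational function plus a sum of terms $R_l\,(\ell(a_l)-\ell(b_l))$. There is one term for each distinct nonconstant column, and $R_l$ is the residue at its pole. The functions $1$ and $\ell(y)$, for distinct $y$, are linearly independent over $\mathbb R(s,t)$, as continuation around $s=-y$ shows.

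Let $x$ lie in column $j$. Since $x$ is simple, the coefficient of $\ell(1/x)$ is $\pm R_j$, where

$$R_j=\frac{\big((s-t)(b_j-a_j)\big)^{N-2}}{\prod_{l\ne j}(P_j\tilde P_l-\tilde P_jP_l)}.$$

So equivalent profiles have the same $R_j$ up to sign.

The $l$th factor of the denominator equals $\alpha(s)\beta(t)-\beta(s)\alpha(t)$, where

$$\alpha(s)=(s+a_j)(s+b_l),\qquad \beta(s)=(s+b_j)(s+a_l).$$

These monic quadratics are distinct because $x$ is simple. Hence the factor is divisible by $s+1/v$ exactly when $1/v\in\{a_j,b_l\}\cap\{b_j,a_l\}$. It is divisible at most once, since it has degree at most two in $s$ and is also divisible by $s-t$. Counting these $l$ shows that $\mu(x,v)$ is the order of the pole of $R_j$ along $s=-1/v$. ∎

*Proof of (ii).* Let $J_i$ be the set of columns whose selected entry is in row $i$. By Lemma 2, selected values from different rows of $\Phi$ share no line in $\Phi'$. The $m$ groups of selected values therefore occupy disjoint sets of rows of $\Phi'$, hence one row each. They also occupy $n$ distinct columns. Permute $\Phi'$ so that the selected values are in the same cells as in $\Phi$.

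Suppose $\Phi\ne\Phi'$. Then $v:=\phi_{kj}$ differs from $w:=\phi'_{kj}$ for some $i\ne k$ and $j\in J_i$. In each row other than $i$ and $k$, delete one selected entry by Lemma 2. This leaves two equivalent profiles with two rows, containing all the columns in $J_i\cup J_k$.

Take any $j'\in J_i$ and $l\in J_k$. Deleting $(i,j')$ gives the entries of row $k$ outside column $j'$. Deleting $(k,l)$ gives the entries of row $i$ outside column $l$. Remove these, and the two selected values, from the multiset of all entries. What remains is

$$\{\phi_{kj'},\phi_{il}\}=\{\phi'_{kj'},\phi'_{il}\}.$$

Taking $j'=j$ gives $\phi_{il}=w$ and $\phi'_{il}=v$ for all $l\in J_k$. It follows that $\phi_{kj'}=v$ and $\phi'_{kj'}=w$ for all $j'\in J_i$.

Let $x$ and $y$ be selected values in rows $i$ and $k$. In the two-row profile from $\Phi$, the partner of $x$ is $v$ and that of $y$ is not. Since $|J_i|\ge2$, some other column has $v$ in row $k$ and is not $(v,v)^T$. Hence $\mu(x,v)>\mu(y,v)$. In the two-row profile from $\Phi'$, the partner of $y$ is $v$ and that of $x$ is not, so $\mu(x,v)\le\mu(y,v)$. This contradicts Lemma 3. ∎

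### E. Proof of Theorem 4

For $n>6$, pad both matrices in (3) with new diagonal entries $12,13,\dots$, and set all other new entries to $11$. The assertions about simple entries are then immediate.

*The profiles are equivalent.* Apply Lemma 1 with classes $\{1,2,3\}$, $\{4,5,6\}$ and singletons, for both rows and columns. Let $B$ equal $1$ on the two diagonal $3\times3$ blocks, $2$ on the two off-diagonal blocks, and $\Phi$ on the padding. Put $A=\Phi-B$ and $A'=\Phi'-B$.

Each of $H_A$ and $H_{A'}$ consists of four Gaussian vectors of length two, one in each $3\times3$ block. Different vectors occupy disjoint lines. Couple the two matrices by using the same four vectors. A unitary rotation of two lines in one class replaces a vector by its norm in a single cell. After four such rotations, permutations within the classes bring both matrices to the same form. Lemma 1 gives $\Phi\sim\Phi'$.

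*They are not related by cluster transpositions.* A cluster contains the row of a simple entry if and only if it contains its column. So a cluster of $\Phi$ is built from padding indices and from the four groups of lines

| Group | Rows | Columns |
|---|---|---|
| $G_1$ | $1$ | $1,2$ |
| $G_2$ | $6$ | $5,6$ |
| $G_3$ | $2,3$ | $4$ |
| $G_4$ | $4,5$ | $3$ |

Being square, it contains as many of $G_1,G_2$ as of $G_3,G_4$. It cannot contain exactly two groups. For $(G_1,G_3)$, $(G_1,G_4)$, $(G_2,G_3)$ and $(G_2,G_4)$ respectively, row $4$, column $4$, column $1$ and row $1$ would be an outside line that is not constant along the cluster.

Thus a cluster contains all of the leading $6\times6$ submatrix or none of its lines. The same holds for $\Phi^T$. The padding is symmetric, so cluster transpositions and permutations reach only permutations of $\Phi$ and $\Phi^T$.

The values $3$ and $4$ share a row in $\Phi$ but a column in $\Phi'$. The entry in the row of $3$ and the column of $5$ is $1$ in $\Phi^T$ but $2$ in $\Phi'$. So $\Phi'$ is a permutation of neither. ∎

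### F. Proof of Theorem 5

Let $A$ be tridiagonal, with $A_{ii}=i+2$, $A_{12}=A_{n-1,n}=2$, and all other entries next to the diagonal equal to $1$. Obtain $A'$ by exchanging $A_{12}$ and $A_{21}$. Put $\Phi=A+\mathbf 1\mathbf 1^T$ and $\Phi'=A'+\mathbf 1\mathbf 1^T$. Their diagonal entries are simple.

*The low moments agree.* Let $\kappa(A)$ be a joint cumulant of traces of powers of $H_AH_A^\dagger$, with total degree $k\le n-2$. By Wick's formula, each monomial of $\kappa(A)$ is a product of $k$ variances whose cells form a connected subgraph of the bipartite graph of rows and columns. Such a monomial cannot involve both index $1$ and index $n$. Writing $A_{[p,q]}$ for the principal submatrix on $p,\dots,q$, we get

$$\kappa(A)=\kappa(A_{[1,n-1]})+\kappa(A_{[2,n]})-\kappa(A_{[2,n-1]}),$$

and likewise for $A'$. Passing to $A'$ transposes the first submatrix and fixes the other two. Hence $\kappa(A)=\kappa(A')$, and the symmetric eigenvalue moments of degree at most $n-2$ agree for $H_A$ and $H_{A'}$.

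Now let $f$ be a symmetric polynomial of degree at most $n-2$ in the squared singular values, and let $G$ be standard Gaussian. The polynomial $X\mapsto\mathbb Ef(X+G)$ is invariant under left and right unitary multiplication. So it is again a symmetric polynomial of degree at most $n-2$ in the squared singular values. The moments therefore agree for $\Phi$ and $\Phi'$ as well.

*The profiles are inequivalent.* Their diagonals already coincide, so by Appendix C equivalence would force $\det\widehat\Phi=\det\widehat{\Phi'}$. Subtracting row $0$ from the other rows turns this into $\det\widehat A=\det\widehat{A'}$.

A cycle of $\widehat A$ with nonzero weight either has length at most two, or passes through $0$ and traverses an interval of indices in one of two directions. Hence $\widehat A$ and $\widehat{A'}$ have equal cycle sums on all proper index sets. On the full index set the cycle sums are $4+1$ and $2+2$. By (8) the determinants differ. ∎
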